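\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Tr}{\operatorname{Tr}}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\begin{document}
\sloppy
\title[A variance bound with the Tracy--Widom exponent]{A variance bound with the Tracy--Widom exponent for gauge-invariant mean-field Gaussian spin glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that the free energy of a mean-field Gaussian spin glass with $n$ spins has variance $O(n^{2/3}\log n)$, uniformly in the temperature and including the ground state. We assume finitely many species, finitely many interaction orders $p\geq2$, and a reference measure on $[-1,1]^n$ that is invariant under the sign change of each spin. In particular there is no external field. No convexity or positivity of the covariance is needed. For the corresponding spherical models the bound is $O(n^{2/3}\log^{4/3}n)$. The exponent $2/3$ cannot be lowered in either class. The proof is by Gamma calculus and applies to every gauge-invariant function of Gaussian tensors that is Lipschitz for the cut norm.
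\end{abstract}
\maketitle

\section{Introduction}

Poincar\'e's inequality bounds the variance of the free energy of a mean-field spin glass with $n$ spins by a multiple of $n$. Chatterjee \cite{Cha09,Cha14} improved this to $O(n/\log n)$ at fixed temperature, for the Sherrington--Kirkpatrick (SK) model and for mixtures with nonnegative covariance, without external field. Tanguy \cite{Tan} recast the argument as an inverse, integrated, curvature inequality, that is, an upper bound on $\int\Gamma_2(P_tf)\,d\gamma$ along the Ornstein--Uhlenbeck semigroup. These inequalities are effective at high temperature, or after a time that depends on the temperature. Smaller times are reached by log-convexity, and this step saves only a logarithm.

We show that Gamma calculus reaches times of order $n^{-1/3}$, up to logarithms, at every temperature. This gives the best power of $n$ that a general theorem can give.

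Fix integers $p_1,\ldots,p_r\geq2$ and let $\bar p=\max_kp_k$. For $n\geq2$, let $\gamma$ be the standard Gaussian measure on
\[
\cH=\bigoplus_{k=1}^r(\R^n)^{\otimes p_k}.
\]
A function on $\cH$ is \emph{gauge-invariant} if, for every $\varepsilon\in\{-1,1\}^n$, it is unchanged when each coordinate $x_{k;i_1\ldots i_{p_k}}$ is multiplied by $\varepsilon_{i_1}\cdots\varepsilon_{i_{p_k}}$. For $b\geq1$ set
\begin{gather*}
\mathcal V_b=\big\{v\in\R^n:\ |v|\leq1,\ \max_i|v_i|\leq b/\sqrt n\big\},\\
\|x\|_{(b)}=\sum_{k=1}^r\ \max_{v^1,\ldots,v^{p_k}\in\mathcal V_b}\langle x_k,v^1\otimes\cdots\otimes v^{p_k}\rangle .
\end{gather*}
For $b=1$ this is the cut norm, in its $\pm1$ form. The operators $P_t$ and $\Gamma$ are recalled in Section \ref{sec.tools}.

\begin{thm}\label{thm.main}
Let $f:\cH\to\R$ be gauge-invariant and $1$-Lipschitz for $\|\cdot\|_{(b)}$. There is a constant $C$, depending only on $p_1,\ldots,p_r$, such that
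\begin{equation}\label{eq.decay}
\int_\cH\Gamma(P_tf)\,d\gamma\leq C\,\frac{b^2\log^3n}{n\,t^3},\qquad t>0,
\end{equation}
and
\begin{equation}\label{eq.var}
\Var_\gamma(f)\leq C\Big(\frac{b^2}{n}\Big)^{1/3}\log n .
\end{equation}
Moreover, if $M$ is a median of $f$, then
\begin{equation}\label{eq.tail}
\gamma\Big(|f-M|>C\,(b^2/n)^{1/6}\,u\sqrt{u+\log n}\Big)\leq2e^{-u},\qquad u\geq1.
\end{equation}
\end{thm}

\begin{rem}
Poincar\'e's inequality gives only $\Var_\gamma(f)\leq r$. The function $f$ need not be convex, nor invariant under permutations or rotations of the indices.
\end{rem}

To apply this to spin glasses, give each site $i$ a species $s(i)\in\{1,\ldots,S\}$ and choose coefficients $c_p(s_1,\ldots,s_p)\in[-1,1]$. With independent standard Gaussian couplings $g$, let
\begin{equation}\label{eq.ham}
H_n(\sigma)=\sum_{p=2}^{\bar p}\frac1{n^{(p-1)/2}}\sum_{i_1,\ldots,i_p=1}^nc_p\big(s(i_1),\ldots,s(i_p)\big)\,g_{i_1\ldots i_p}\,\sigma_{i_1}\cdots\sigma_{i_p}.
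\end{equation}
For a compactly supported probability measure $\nu$ on $\R^n$, the free energy and the ground state energy are
\[
F_{n,\beta}=\frac1\beta\log\int e^{\beta H_n}\,d\nu,\qquad F_{n,\infty}=\max_{\operatorname{supp}\nu}H_n .
\]

\begin{prop}\label{prop.bounded}
Let $\nu$ be carried by $[-1,1]^n$ and invariant under the sign change of each coordinate. Then, with $C$ depending only on $\bar p$ and $S$,
\[
\Var(F_{n,\beta})\leq Cn^{2/3}\log n,\qquad0<\beta\leq\infty.
\]
\end{prop}

\begin{prop}\label{prop.spherical}
Let $\nu$ be the uniform measure on the product of the spheres $\{\sum_{s(i)=s}\sigma_i^2=n_s\}$, where $n_s$ is the size of species $s$. Then, with $C$ depending only on $\bar p$ and $S$,
\[
\Var(F_{n,\beta})\leq Cn^{2/3}\log^{4/3}n,\qquad0<\beta\leq\infty.
\]
\end{prop}

This covers Ising and soft spins, odd interactions, and non-convex models such as the bipartite one. The exponent $2/3$ is optimal in both propositions (Proposition \ref{prop.sharp}). Up to logarithms, no model in these classes fluctuates more than the spherical SK model, whose ground state energy is a multiple of the largest eigenvalue of a Gaussian matrix. Section \ref{sec.spin} also treats disorder chaos, vector spins and transverse quantum fields.

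For general mixtures at low temperature, the published estimates known to us are Chatterjee's bound and the $o(n)$ bounds for ground states of even models \cite{CS,CHL}. Finer results use the solution of a particular model. Baik and Lee \cite{BL} found Tracy--Widom fluctuations in the spherical SK model. Subag and Zeitouni \cite{SZ} found fluctuations of order one for the ground state of pure spherical models with $p\geq3$. For the Ising SK model with $1<\beta\leq\infty$ in the usual normalization, Aronow and Lopatto \cite{AL} placed the variance between $n^{4/15}$ and $n^{7/15}$, using the structure of the Parisi measure. The preprint \cite{OAI} obtains the order $n^{1/3}$ at fixed finite $\beta>1$. For those models our bound is weaker. Its interest is that it holds for the whole class and uses no information on the limiting free energy. Some symmetry assumption is necessary, since an external field makes the variance of order $n$ \cite{CDP}.

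Here is the idea of the proof. Let $u_i$ be the gradient of $f$ in the couplings that involve the site $i$, and let $\tilde u_i$ be the same vector for a second disorder, with correlation $\rho$. We compare the trace norms of the two matrices $\sum_iu_i\tilde u_i^T$ and $(\langle u_i,\tilde u_j\rangle)_{i,j}$. Exchanging two indices of a coupling tensor shows that the second norm is at most the first. If we average each term over the couplings of its own site, as in the cavity method \cite{Tal}, gauge invariance gives the opposite inequality with a factor $\rho$. Both norms are therefore bounded by the cost of this averaging, divided by $1-\rho$. For a function smoothed over a time $t$, an inverse curvature inequality bounds the cost by $(nt)^{-1/2}$, up to logarithms. The choice $1-\rho\approx t$ produces the quantity $nt^3$.

Section \ref{sec.tools} collects the tools. Section \ref{sec.proof} proves Theorem \ref{thm.main}, and Section \ref{sec.spin} contains the applications.

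\section{Framework and tools}\label{sec.tools}

The letters $C$ and $c$ denote positive constants that may change from line to line. They are numerical in Propositions \ref{prop.curv} and \ref{prop.self}, and depend only on $p_1,\ldots,p_r$ in the rest of Section \ref{sec.proof}.

\subsection{Semigroup interpolation and Gamma calculus}

We refer to \cite{BGL} for this material. On a Euclidean space with standard Gaussian measure $\gamma$, let $L=\Delta-x\cdot\nabla$ and $P_t=e^{tL}$. We write $\E$ for integration against $\gamma$. For a map $\xi$ with values in a space of vectors or matrices, $\Gamma(\xi)$ is the sum of the squares of all first derivatives of all its entries. We have
\[
\nabla P_t=e^{-t}P_t\nabla,\qquad L\nabla=\nabla L+\nabla,\qquad\E\sum_\omega\langle\partial_\omega\xi,\partial_\omega\zeta\rangle=-\E\langle\xi,L\zeta\rangle .
\]
Let $f=\sum_df_d$ be the Hermite expansion of a Lipschitz function, so that $Lf_d=-df_d$, and put $w_d(f)=d\,\E f_d^2$. Then
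\begin{equation}\label{eq.spectral}
\Var_\gamma(f)=\sum_{d\geq1}\frac{w_d(f)}d,\qquad\E\,\Gamma(P_tf)=\sum_{d\geq1}w_d(f)e^{-2dt}.
\end{equation}
A \emph{$\rho$-correlated pair} is $(G,\tilde G)$ with $\tilde G=\rho G+\sqrt{1-\rho^2}\,G'$, where $G,G'$ are independent standard Gaussian vectors and $0\leq\rho<1$. For such a pair,
\begin{equation}\label{eq.pair}
\E\langle\nabla f(G),\nabla f(\tilde G)\rangle=\sum_{d\geq1}w_d(f)\rho^{d-1}.
\end{equation}
For each coordinate $\omega$, the term $\E\,\partial_\omega f(G)\,\partial_\omega f(\tilde G)$ is nonnegative.

A \emph{system of blocks} is a family $\Omega_1,\ldots,\Omega_n$ of sets of coordinates such that each coordinate lies in at most $\bar p$ of them. Let $\E_i$ denote integration over the coordinates in $\Omega_i$, and let $D_i=\mathrm{Id}-\E_i$. Poincar\'e's inequality in each block gives
\begin{equation}\label{eq.block}
\sum_{i=1}^n\E|D_i\xi|^2\leq\bar p\;\E\,\Gamma(\xi).
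\end{equation}

\begin{lem}\label{lem.div}
For Lipschitz maps $\xi_1,\ldots,\xi_n$ with values in a Euclidean space,
\[
\E\Big|\sum_iD_i\xi_i\Big|^2\leq\bar p\sum_i\E\,\Gamma(\xi_i).
\]
\end{lem}

\begin{proof}
The $D_i$ are commuting orthogonal projections in $L^2(\gamma)$. Hence
\[
\E\langle D_i\xi_i,D_l\xi_l\rangle=\E\langle D_iD_l\xi_i,D_iD_l\xi_l\rangle\leq\tfrac12\E|D_l\xi_i|^2+\tfrac12\E|D_i\xi_l|^2 .
\]
Sum over $i$ and $l$, and use \eqref{eq.block}.
\end{proof}

\subsection{Matrix inequalities}

We write $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the trace, Hilbert--Schmidt and operator norms, and $\langle A,B\rangle=\Tr A^TB$. The following facts are standard \cite{Bha}.

\begin{enumerate}
\item[(M1)] We have $\|A\|_1=\max_{\|M\|_\infty\leq1}\langle A,M\rangle$ and $\|AB\|_1\leq\|A\|_2\|B\|_2$. By polar decomposition,
\[
\|A^TB\|_1=\|(AA^T)^{1/2}(BB^T)^{1/2}\|_1.
\]
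\item[(M2)] (Araki--Yamagami \cite{AY}.) For Hilbert--Schmidt operators,
\[
\|(AA^T)^{1/2}-(BB^T)^{1/2}\|_2\leq\sqrt2\,\|A-B\|_2.
\]
\item[(M3)] If $0\prec A\preceq B$, then $A^{1/2}\preceq B^{1/2}$ and $B^{-1/2}\preceq A^{-1/2}$.
\item[(M4)] Let $A,\dot A$ be symmetric and let $\varphi$ be smooth. Denote by $\varphi[x,y]$ the mean of $\varphi'$ between $x$ and $y$. In an eigenbasis of $A$, with eigenvalues $x_k$, we have at $t=0$
\[
\frac d{dt}\varphi(A+t\dot A)_{kl}=\varphi[x_k,x_l]\dot A_{kl},\qquad
\frac{d^2}{dt^2}\Tr\varphi(A+t\dot A)=\sum_{k,l}\varphi'[x_k,x_l]\dot A_{kl}^2 .
\]
\end{enumerate}

On $m\times n$ matrices, let $\|\cdot\|_*$ be the norm whose unit ball is the convex hull of the matrices $\xi v^T$ with $|\xi|\leq1$ and $\max_i|v_i|\leq n^{-1/2}$. Checking on these matrices, we see that for every nonnegative diagonal matrix $\theta$,
\begin{equation}\label{eq.star}
\|V\theta^{1/2}\|_1\leq\|V\|_*\,(\Tr\theta/n)^{1/2}.
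\end{equation}
In particular $\|V\|_2\leq\|V\|_*$, and each column of $V$ has length at most $n^{-1/2}\|V\|_*$.

\section{Inverse curvature and the variance bound}\label{sec.proof}

\subsection{Two exchanges of indices}

Let
\[
\cF=\bigoplus_{k=1}^r\bigoplus_{a=1}^{p_k}(\R^n)^{\otimes(p_k-1)}.
\]
The \emph{unfolding} of $y\in\cH$ is the linear map $U(y):\R^n\to\cF$ for which the component $(k,a)$ of $U(y)e_i$ is the tensor $y_k$ with its $a$-th index set equal to $i$. Thus
\begin{equation}\label{eq.trace}
\Tr U(y)U(\tilde y)^T=\sum_kp_k\langle y_k,\tilde y_k\rangle .
\end{equation}
The first lemma is a case of the monotonicity of Uhlmann's fidelity \cite{Uhl}. It uses the assumption $p_k\geq2$.

\begin{lem}\label{lem.slots}
If $U=U(y)$ and $\tilde U=U(\tilde y)$, then $\|U^T\tilde U\|_1\leq\|U\tilde U^T\|_1$.
\end{lem}

\begin{proof}
Choose an orthogonal matrix $O$ such that
\[
\|U^T\tilde U\|_1=\langle U,\tilde UO^T\rangle=\sum_{k,a}\langle y_k,O_{(a)}\tilde y_k\rangle ,
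\]
where $O_{(a)}$ acts by $O$ on the $a$-th index. Let $a'=a+1$ modulo $p_k$. Since $a'\neq a$, the $a$-th index is present in the summand $(k,a')$ of $\cF$. Let $M$ be the orthogonal map of $\cF$ that acts by $O$ on this index, in each summand $(k,a')$. The sum above equals $\langle U,M\tilde U\rangle=\langle U\tilde U^T,M\rangle$, which is at most $\|U\tilde U^T\|_1$.
\end{proof}

The second lemma is a matrix form, for gradients, of Gebelein's maximal correlation inequality \cite{Geb}.

\begin{lem}\label{lem.gebelein}
For $1\leq i\leq n$, let $\phi_i,\tilde\phi_i$ be smooth even functions on a subspace $\cF_i$ of $\cF$, with bounded derivatives of every order at least one. Let $(G_i,\tilde G_i)$ be a $\rho$-correlated pair in $\cF_i$. Put $z_i=\nabla\phi_i(G_i)$, $\tilde z_i=\nabla\tilde\phi_i(\tilde G_i)$ and
\[
\Sigma=\sum_i\E z_iz_i^T,\qquad\tilde\Sigma=\sum_i\E\tilde z_i\tilde z_i^T,\qquad Z=\sum_i\E z_i\tilde z_i^T .
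\]
Then $\|Z\|_1\leq\rho\,\|\Sigma^{1/2}\tilde\Sigma^{1/2}\|_1$.
\end{lem}

\begin{proof}
Let $T_{i,d}=(d!)^{-1/2}\,\E\nabla^{d+1}\phi_i(G_i)$. This is a symmetric tensor in $\cF^{\otimes(d+1)}$, and $T_{i,0}=0$ because $\phi_i$ is even. View $T_{i,d}$ as a map from $\cF^{\otimes d}$ to $\cF$, the output being the first index. Together these maps form a Hilbert--Schmidt operator $T$ from $\bigoplus_i\bigoplus_{d\geq1}\cF^{\otimes d}$ to $\cF$. Define $\tilde T$ in the same way. The Hermite expansion gives
\[
\Sigma=TT^T,\qquad\tilde\Sigma=\tilde T\tilde T^T,\qquad Z=\sum_i\sum_{d\geq1}\rho^d\,T_{i,d}\tilde T_{i,d}^T .
\]
Let $\|M\|_\infty\leq1$. By the symmetry of the tensors,
\[
\langle Z,M\rangle=\sum_{i,d}\rho^d\langle T_{i,d},M_{(1)}\tilde T_{i,d}\rangle=\sum_{i,d}\rho^d\langle T_{i,d},M_{(2)}\tilde T_{i,d}\rangle .
\]
The second index is an input index. So the last sum is $\langle T,\tilde TM'\rangle$ for a block-diagonal operator $M'$ with $\|M'\|_\infty\leq\rho$. It is at most $\rho\|T^T\tilde T\|_1$, and (M1) concludes the proof.
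\end{proof}

\subsection{An inverse, integrated, curvature inequality}

Lemma \ref{lem.slots} concerns Gram matrices, and Lemma \ref{lem.gebelein} concerns their averages over blocks. To compare the two, we factor the columns of a matrix $V$ into a common part and a short individual part, both varying slowly with the disorder. When $V$ is an unfolded gradient, the estimate \eqref{eq.curv} below bounds second derivatives of the underlying function. It is in this sense an inverse curvature inequality.

No single factorization makes every individual part short, so we sort the columns into levels. The weights used for this are a variant of Lewis's change of density \cite{Lew}.

\begin{prop}\label{prop.curv}
Let $V$ be a smooth map from a Gaussian space to $\R^{m\times n}$, with columns $v_i$ and with bounded first and second derivatives. Assume that $\|V\|_*\leq1$ everywhere. Let $0<\mu\leq1/10$ and
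\[
\Lambda=\log(1/\mu),\qquad J=\lceil\log_2(1/\mu)\rceil,\qquad\ell_j=2^j/n .
\]
There are Lipschitz functions $1=\theta_i^0\geq\theta_i^1\geq\cdots\geq\theta_i^J\geq\theta_i^{J+1}=0$, $1\leq i\leq n$, with the following properties. For $0\leq j\leq J$ put
\[
X_j=\sum_i\theta_i^jv_iv_i^T,\quad B_j=(X_j+\mu^2)^{1/4},\quad a_i^j=B_j^{-1}v_i,\quad\chi_i^j=\theta_i^j-\theta_i^{j+1}.
\]
Then
\begin{equation}\label{eq.short}
|a_i^j|^2\leq4e\,\ell_j\qquad\text{wherever }\chi_i^j>0,
\end{equation}
and
\begin{equation}\label{eq.curv}
\E\sum_{j=0}^J\Big[\ell_j\Gamma(B_j)+\ell_j\sum_i\theta_i^j\,\Gamma(a_i^j)+\ell_j^2\sum_i\Gamma(\theta_i^j)\Big]\leq\frac{C\Lambda^2}n\,\E\|LV\|_* .
\end{equation}
\end{prop}

\begin{proof}
\emph{Step 1: the weights.} Let $q=1+1/\Lambda\leq3/2$ and
\[
h(y)=\tfrac2q\big[(y+\mu^2)^{q/2}-\mu^q\big],\qquad\psi(x)=h(x^2).
\]
For $\mu^2\leq z\leq2$ we have $e^{-1}\leq z^{(q-1)/2}\leq2$. Differentiating, we get for $0\leq y\leq1$ and $|x|\leq1$
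\begin{gather}
h(y)\leq4\sqrt y,\qquad h'(y)\geq\frac{1}{e\,(y+\mu^2)^{1/2}},\qquad-h''(y)\geq\frac c{(y+\mu^2)^{3/2}},\label{eq.h}\\
|\psi'(x)|\leq4,\qquad\psi''(x)\geq\frac c{\Lambda\,(x^2+\mu^2)^{1/2}}.\label{eq.psi}
\end{gather}
Let $\Theta$ be the compact convex set of arrays $\theta=(\theta_i^j)$ satisfying the chain of inequalities in the statement. We identify $\theta^j$ with a diagonal matrix. For a matrix $V$ with $\|V\|_*\leq1$ and $\theta\in\Theta$, define
\[
\Phi(V,\theta)=\sum_{j=0}^J\ell_j\Big[\Tr h(V\theta^jV^T)-\ell_j\sum_i\Big(\theta_i^j+\frac{(\theta_i^j)^2}2\Big)\Big].
\]
The eigenvalues of $V\theta^jV^T$ lie in $[0,1]$. The function $\Phi$ is smooth, and strongly concave in $\theta$ by (M4). It therefore has a unique maximizer $\theta(V)$ in $\Theta$, which is a Lipschitz function of $V$. These are our weights.

Suppose that $\chi_i^j>0$ and $j<J$. We can increase $\theta_i^{j+1}$ without leaving $\Theta$, so the corresponding derivative of $\Phi$ is nonpositive. This gives
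\[
v_i^Th'(X_{j+1})v_i\leq2\ell_{j+1}=4\ell_j .
\]
Since $X_{j+1}\preceq X_j$, (M3) and \eqref{eq.h} yield
\[
|a_i^j|^2=v_i^T(X_j+\mu^2)^{-1/2}v_i\leq v_i^T(X_{j+1}+\mu^2)^{-1/2}v_i\leq4e\,\ell_j .
\]
For $j=J$ we simply have $|a_i^J|^2\leq1/(n\mu)\leq\ell_J$. This proves \eqref{eq.short}.

\emph{Step 2: the size of the gradient.} Put $N_j=\Tr\theta^j$ and $A=\sum_{j\geq1}\ell_j(N_j/n)^{1/2}$. Compare the maximizer with the array that vanishes for $j\geq1$. By \eqref{eq.h} and \eqref{eq.star},
\[
\sum_{j\geq1}\ell_j^2N_j\leq\sum_{j\geq1}\ell_j\Tr h(X_j)\leq4A .
\]
The Cauchy--Schwarz inequality gives $A^2\leq(J/n)\,4A$, so $A\leq4J/n$. Let
\[
\mathcal D=(\partial_V\Phi)(V,\theta(V))=\sum_{j=0}^J2\ell_j\,h'(X_j)V\theta^j .
\]
By \eqref{eq.psi}, the matrix $2h'(X_j)V(\theta^j)^{1/2}$ has operator norm at most $4$. Hence \eqref{eq.star} gives, for every matrix $V'$,
\begin{equation}\label{eq.D}
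|\langle\mathcal D,V'\rangle|\leq4\Big(A+\frac1n\Big)\|V'\|_*\leq\frac{C\Lambda}n\|V'\|_* .
\end{equation}

\emph{Step 3: integration by parts.} Regard $\theta$ and $\mathcal D$ as Lipschitz functions on the Gaussian space. At a point where $\theta$ is differentiable, let a dot denote the derivative along one coordinate. The optimality conditions at two points give
\[
\big\langle\partial_\theta\Phi(V,\theta)-\partial_\theta\Phi(V',\theta'),\,\theta-\theta'\big\rangle\geq0,
\]
where $\theta'=\theta(V')$. Letting the two points merge, we obtain $\Phi_{V\theta}(\dot V,\dot\theta)+\Phi_{\theta\theta}(\dot\theta,\dot\theta)\geq0$. Therefore
\[
\langle\dot{\mathcal D},\dot V\rangle=\Phi_{VV}(\dot V,\dot V)+\Phi_{V\theta}(\dot V,\dot\theta)\geq\Phi_{VV}(\dot V,\dot V)-\Phi_{\theta\theta}(\dot\theta,\dot\theta).
\]
Sum over the coordinates $\omega$, integrate by parts and use \eqref{eq.D}:
\begin{equation}\label{eq.ibp}
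\E\sum_\omega\big[\Phi_{VV}(\partial_\omega V,\partial_\omega V)-\Phi_{\theta\theta}(\partial_\omega\theta,\partial_\omega\theta)\big]\leq-\E\langle\mathcal D,LV\rangle\leq\frac{C\Lambda}n\,\E\|LV\|_* .
\end{equation}

\emph{Step 4: the two Hessians.} The derivative of $B_j$, or of $a_i^j$, is the sum of a variation of $V$ at fixed $\theta$ and a variation of $\theta$ at fixed $V$. We bound them separately, and drop the index $j$.

First fix $\theta$, and let
\[
W=\begin{pmatrix}0&V\theta^{1/2}\\ \theta^{1/2}V^T&0\end{pmatrix},\quad
\varphi_1(x)=(x^2+\mu^2)^{1/4},\quad\varphi_2(x)=\frac x{(x^2+\mu^2)^{1/4}} .
\]
Then $\Tr h(X)=\frac12\Tr\psi(W)$. The upper left block of $\varphi_1(W)$ is $B$, and the upper right block of $\varphi_2(W)$ has columns $\theta_i^{1/2}a_i$. For $\varphi\in\{\varphi_1,\varphi_2\}$ we have $\varphi'(x)^2\leq(x^2+\mu^2)^{-1/2}\leq C\Lambda\psi''(x)$ on $[-1,1]$. Jensen's inequality then gives $\varphi[x,y]^2\leq C\Lambda\,\psi'[x,y]$. By (M4),
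\begin{equation}\label{eq.partV}
\|\dot B\|_2^2+\sum_i\theta_i|\dot a_i|^2\leq C\Lambda\;\partial_V^2\big(\Tr h(X)\big)(\dot V,\dot V).
\end{equation}

Now fix $V$, so that $\dot X=V\dot\theta V^T$. In an eigenbasis of $B$, with eigenvalues $\lambda_k$,
\[
\dot B_{kl}=\frac{\dot X_{kl}}{(\lambda_k+\lambda_l)(\lambda_k^2+\lambda_l^2)} .
\]
We have $\dot a_i=-B^{-1}\dot BB^{-1}v_i$ and $X\preceq B^4$. Hence
\[
\sum_i\theta_i|\dot a_i|^2\leq\|B^{-1}\dot BB\|_2^2=\sum_{k,l}\frac{\lambda_l^2}{\lambda_k^2}\dot B_{kl}^2\leq\sum_{k,l}\frac{\dot X_{kl}^2}{\lambda_k^2\lambda_l^2(\lambda_k^2+\lambda_l^2)} .
\]
By the symmetry of $\dot B$, we also have $\|\dot B\|_2\leq\|B^{-1}\dot BB\|_2$. The mean of $z^{-3/2}$ between $\lambda_k^4$ and $\lambda_l^4$ equals $2/(\lambda_k^2\lambda_l^2(\lambda_k^2+\lambda_l^2))$. So \eqref{eq.h} and (M4) give
\begin{equation}\label{eq.parttheta}
\|\dot B\|_2^2+\sum_i\theta_i|\dot a_i|^2\leq-C\,\partial_\theta^2\big(\Tr h(X)\big)(\dot\theta,\dot\theta).
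\end{equation}

Finally, the quadratic term of $\Phi$ contributes $\sum_{i,j}\ell_j^2(\dot\theta_i^j)^2$ to $-\Phi_{\theta\theta}(\dot\theta,\dot\theta)$. Multiply \eqref{eq.partV} and \eqref{eq.parttheta} by $\ell_j$ and sum over $j$ and $\omega$. The left side of \eqref{eq.curv} is then at most $C\Lambda$ times the left side of \eqref{eq.ibp}.
\end{proof}

\subsection{Averaging over the blocks}

\begin{prop}\label{prop.self}
Let $V$, $\mu$ and $\Lambda$ be as in Proposition \ref{prop.curv}, and fix a system of blocks. Put $X=\sum_iv_iv_i^T$ and $Y=\sum_i\E_i[v_iv_i^T]$. Then
\[
\E\|X^{1/2}-Y^{1/2}\|_2^2\leq\frac{C\bar p\,\Lambda^3}n\,\E\|LV\|_*+Cm\mu^2 .
\]
\end{prop}

\begin{proof}
Let $\mathcal E$ be the left side of \eqref{eq.curv}, and put $\xi_i^j=\chi_i^j\,a_i^j(a_i^j)^T$. Since $\sum_j\chi_i^j=1$, we have $X=\sum_{i,j}B_j\xi_i^jB_j$. We pass from $Y$ to $X$ through
\[
Y'=\sum_{i,j}B_j\,\E_i[\xi_i^j]\,B_j .
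\]

Fix a point $x$, and let $x^{i,y}$ be $x$ with its block $\Omega_i$ replaced by $y$. Consider the two operators from $\bigoplus_{i,j}L^2(\R^{\Omega_i},\gamma)$ to $\R^m$ with kernels
\[
B_j(x^{i,y})\,\big[(\chi_i^j)^{1/2}a_i^j\big](x^{i,y})\qquad\text{and}\qquad B_j(x)\,\big[(\chi_i^j)^{1/2}a_i^j\big](x^{i,y}).
\]
Multiplied by their adjoints, they give $Y(x)$ and $Y'(x)$. By (M2), \eqref{eq.short} and \eqref{eq.block},
\begin{equation}\label{eq.YY}
\E\|Y^{1/2}-(Y')^{1/2}\|_2^2\leq C\sum_{i,j}\ell_j\,\E\|D_iB_j\|_2^2\leq C\bar p\,\mathcal E .
\end{equation}

Next, $X-Y'=\sum_jB_j\Delta_jB_j$ with $\Delta_j=\sum_iD_i\xi_i^j$. The gradient of $\chi_i^j$ vanishes almost everywhere on $\{\chi_i^j=0\}$. So \eqref{eq.short} gives, almost everywhere,
\[
\Gamma(\xi_i^j)\leq C\ell_j\theta_i^j\,\Gamma(a_i^j)+C\ell_j^2\big(\Gamma(\theta_i^j)+\Gamma(\theta_i^{j+1})\big).
\]
Since $\ell_j\leq\ell_{j+1}$, Lemma \ref{lem.div} yields
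\begin{equation}\label{eq.Delta}
\sum_j\E\|\Delta_j\|_2^2\leq C\bar p\,\mathcal E .
\end{equation}

Let $Q=(X+\mu^2)^{1/2}$, $Q'=(Y'+\mu^2)^{1/2}$ and $\Sigma=Q+Q'$. Then
\[
2(X-Y')=\Sigma(Q-Q')+(Q-Q')\Sigma.
\]
In an eigenbasis of $\Sigma$, the inequality between arithmetic and geometric means gives
\[
\|Q-Q'\|_2\leq\|\Sigma^{-1/2}(X-Y')\Sigma^{-1/2}\|_2.
\]
By (M3) we have $B_j^2\preceq Q\preceq\Sigma$, so $\|\Sigma^{-1/2}B_j\|_\infty\leq1$. Therefore $\|Q-Q'\|_2\leq\sum_j\|\Delta_j\|_2$, and
\[
\|X^{1/2}-(Y')^{1/2}\|_2\leq\sum_{j=0}^J\|\Delta_j\|_2+2\mu\sqrt m .
\]
Since $J+1\leq3\Lambda$, the result follows from \eqref{eq.YY}, \eqref{eq.Delta} and \eqref{eq.curv}.
\end{proof}

\subsection{Proof of Theorem \ref{thm.main}}

Let $\|\cdot\|_\circ$ be the norm dual to $\|\cdot\|_{(b)}$. Thus $\|y\|_\circ\leq1$ exactly when each $y_k$ is a convex combination of products $v^1\otimes\cdots\otimes v^{p_k}$ of vectors in $\mathcal V_b$. Checking on such products, we find
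\begin{equation}\label{eq.dual}
|y|^2\leq r\|y\|_\circ^2,\qquad\|U(y)\|_*\leq Cb\,\|y\|_\circ .
\end{equation}
The Lipschitz assumption says that $\|\nabla f\|_\circ\leq1$ almost everywhere. We prove the following more precise statement.

\begin{thm}\label{thm.level}
Let $f$ be as in Theorem \ref{thm.main}, and let $\tau\in(0,1]$ satisfy $\E\|\nabla f\|_\circ\leq\tau$. Then, for all $K>0$,
\[
\sum_{d\leq K}w_d(f)\leq C\kappa_0K^3,\qquad\text{where}\quad\kappa_0=\frac{b^2\tau\log^3(n/\tau)}n .
\]
\end{thm}

\begin{proof}
It is enough to treat integers $K\geq1$.

\emph{Step 1: reductions.} Let $\Pi$ be the projection of $\cH$ on the coordinates whose indices are distinct. For a uniform random map $z:\{1,\ldots,n\}\to\{1,\ldots,p\}$,
\[
\Pi(v^1\otimes\cdots\otimes v^p)=p^p\,\E_z\big[v^1\mathbf 1_{\{z=1\}}\otimes\cdots\otimes v^p\mathbf 1_{\{z=p\}}\big].
\]
Hence $\|\Pi y\|_\circ\leq C\|y\|_\circ$. Since $\sum_i(v_iv_i')^2\leq b^2/n$ for $v,v'\in\mathcal V_b$, we also have $|y-\Pi y|^2\leq Cb^2\|y\|_\circ^2/n$.

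Let $\bar f$ be the average of $f$ over the coordinates with a repeated index. Poincar\'e's inequality in these coordinates gives $\E(f-\bar f)^2\leq Cb^2\tau/n$. This averaging is an orthogonal projection that commutes with $L$, so
\[
\sum_{d\leq K}w_d(f)\leq\sum_{d\leq K}w_d(\bar f)+CKb^2\tau/n .
\]
We may therefore replace $f$ by $\bar f$. We may then replace it by $P_\eta\bar f$ and let $\eta\to0$ at the end. From now on, $f$ is gauge-invariant, depends only on $\Pi x$, has bounded derivatives of every order at least one, and satisfies
\begin{equation}\label{eq.class}
\|\nabla f\|_\circ\leq C,\qquad\E\|\nabla f\|_\circ\leq C\tau .
\end{equation}

\emph{Step 2: smoothing.} Let
\[
\mathcal R=(1-L/K)^{-1}=\int_0^\infty e^{-u}P_{u/K}\,du,\qquad\phi=\mathcal R^2f .
\]
The functions $\mathcal Rf$ and $\phi$ have all the properties just listed for $f$. Since $L\phi=K(\phi-\mathcal Rf)$ and $L\nabla\phi=\nabla L\phi+\nabla\phi$, we get
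\begin{equation}\label{eq.Lphi}
\E\|L\nabla\phi\|_\circ\leq CK\tau .
\end{equation}

Let $\Omega_i$ be the set of coordinates whose indices are distinct and include $i$. Sending such a coordinate to the summand $(k,a)$ of $\cF$, where $a$ is the position of $i$, identifies $\R^{\Omega_i}$ with a coordinate subspace of $\cF$. The $i$-th column of $U(\nabla\phi)$ is then the gradient of $\phi$ in the block $\Omega_i$. By gauge invariance, $\phi$ is an even function of this block when the other coordinates are fixed.

\emph{Step 3: the comparison.} Take a $\rho$-correlated pair $(G,\tilde G)$ in $\cH$ with $\rho=e^{-1/K}$, and put
\[
U=U(\nabla\phi(G)),\qquad\tilde U=U(\nabla\phi(\tilde G)),\qquad V=\begin{pmatrix}U\\ \tilde U\end{pmatrix}.
\]
We view $V$ as a function of $(G,G')$. The $i$-th block of this Gaussian space consists of the two copies of $\Omega_i$. Its generator acts as $L$ on functions of $G$, and also on functions of $\tilde G$. By \eqref{eq.dual}, \eqref{eq.class} and \eqref{eq.Lphi},
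\[
\|V\|_*\leq Cb,\qquad\E\|LV\|_*\leq CbK\tau .
\]
Define $X$ and $Y$ from $V$ as in Proposition \ref{prop.self}, and let $\delta=\|X^{1/2}-Y^{1/2}\|_2$. Apply that proposition to $V/(Cb)$, with $m=2\dim\cF\leq Cn^{\bar p-1}$ and $\mu^2=\tau/(100\,nm)$. We obtain
\begin{equation}\label{eq.delta}
\E\delta^2\leq C\kappa_0K .
\end{equation}

Split the two square roots into their upper and lower halves:
\[
X^{1/2}=\begin{pmatrix}R\\ \tilde R\end{pmatrix},\qquad Y^{1/2}=\begin{pmatrix}Q\\ \tilde Q\end{pmatrix}.
\]
Then $RR^T=UU^T$, $\tilde R\tilde R^T=\tilde U\tilde U^T$ and $R\tilde R^T=U\tilde U^T$. So (M1) and Lemma \ref{lem.slots} give
\begin{equation}\label{eq.one}
\|R^T\tilde R\|_1\leq\|R\tilde R^T\|_1=\|U\tilde U^T\|_1 .
\end{equation}
At each point $(G,G')$, let $\phi_i$ and $\tilde\phi_i$ be $\phi$ as a function of the block $\Omega_i$, the other coordinates being those of $G$ and $\tilde G$ respectively. These functions are even. The matrices $QQ^T$, $\tilde Q\tilde Q^T$ and $Q\tilde Q^T$ are the corresponding matrices $\Sigma$, $\tilde\Sigma$ and $Z$ of Lemma \ref{lem.gebelein}. Hence
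\begin{equation}\label{eq.two}
\|Q\tilde Q^T\|_1\leq\rho\,\|Q^T\tilde Q\|_1 .
\end{equation}
By (M1), replacing $(R,\tilde R)$ by $(Q,\tilde Q)$ changes each of $\|R\tilde R^T\|_1$ and $\|R^T\tilde R\|_1$ by at most $2\delta\|V\|_2+\delta^2$. Combining this with \eqref{eq.one} and \eqref{eq.two},
\[
(1-\rho)\,\|U\tilde U^T\|_1\leq4\delta\|V\|_2+2\delta^2 .
\]
We now take expectations. By \eqref{eq.trace} and the observation after \eqref{eq.pair},
\[
\E\|U\tilde U^T\|_1\geq\E\langle\nabla\phi(G),\nabla\phi(\tilde G)\rangle,\qquad\E\|V\|_2^2\leq2\bar p\,\E\,\Gamma(\phi).
\]
Since $1-\rho\geq1/(2K)$, \eqref{eq.delta} gives
\begin{equation}\label{eq.key}
\E\langle\nabla\phi(G),\nabla\phi(\tilde G)\rangle\leq CK\Big(\sqrt{\kappa_0K\,\E\,\Gamma(\phi)}+\kappa_0K\Big).
\end{equation}

\emph{Step 4: closing the inequality.} Let $\kappa=\sup_{K\geq1}K^{-3}\sum_{d\leq K}w_d(f)$, which is finite. We have $w_d(\phi)=(1+d/K)^{-4}w_d(f)$. By \eqref{eq.pair}, the left side of \eqref{eq.key} is at least $(16e)^{-1}\sum_{d\leq K}w_d(f)$. Summing over dyadic ranges of $d$,
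\[
\E\,\Gamma(\phi)\leq\kappa K^3+\sum_{j\geq0}2^{-4j}\kappa\,(2^{j+1}K)^3\leq C\kappa K^3 .
\]
Divide \eqref{eq.key} by $K^3$ and take the supremum over $K$. This gives $\kappa\leq C(\sqrt{\kappa_0\kappa}+\kappa_0)$, and so $\kappa\leq C\kappa_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.main}]
By \eqref{eq.spectral} and Theorem \ref{thm.level},
\[
\E\,\Gamma(P_tf)=\int_0^\infty2te^{-2tK}\sum_{d\leq K}w_d(f)\,dK\leq C\kappa_0t^{-3}.
\]
With $\tau=1$ this is \eqref{eq.decay}. Next, $\sum_dw_d(f)=\E\,\Gamma(f)\leq r\tau$ by \eqref{eq.dual}. Splitting the first sum in \eqref{eq.spectral} at $K$ gives $\Var_\gamma(f)\leq C\kappa_0K^2+r\tau/K$. The choice $K=(\tau/\kappa_0)^{1/3}$ yields
\begin{equation}\label{eq.vartau}
\Var_\gamma(f)\leq C\,(b^2/n)^{1/3}\,\tau\log(n/\tau).
\end{equation}
With $\tau=1$ this is \eqref{eq.var}.

For the tails we use the truncation argument of Gromov and Milman \cite{GM}. Suppose that $\gamma(f>a)\leq2^{-l}$ for some integer $l\geq1$, and let $\eta>0$. The function $\min\{(f-a)_+,\eta\}$ is gauge-invariant and $1$-Lipschitz. Its gradient vanishes almost everywhere outside $\{f>a\}$, so \eqref{eq.vartau} applies to it with $\tau=2^{-l}$. Its variance is at least $\frac12\eta^2\gamma(f>a+\eta)$. Therefore
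\[
\gamma(f>a+\eta)\leq2^{-l-1}\qquad\text{for}\quad\eta=C(b^2/n)^{1/6}\sqrt{l+\log n}.
\]
Start from $a=M$ and $l=1$, iterate, and do the same for $-f$. This proves \eqref{eq.tail}.
\end{proof}

\begin{rem}
The result can be written in the form of Tanguy's criterion \cite{Tan}. We have
\[
\E\,\Gamma_2(P_tf)-\E\,\Gamma(P_tf)=\sum_{d\geq2}(d-1)w_d(f)e^{-2dt}.
\]
So Theorem \ref{thm.level} shows that every function covered by Theorem \ref{thm.main} belongs to his class $IC_\gamma(1,\psi)$, with
\[
\psi(t)=Ce^{-3t}\min\Big\{\frac1t,\ \frac{b^2\log^3n}{n\,t^4}\Big\}.
\]
\end{rem}

\section{Applications to spin glasses}\label{sec.spin}

In this section $(p_1,\ldots,p_r)=(2,\ldots,\bar p)$, and constants may also depend on $S$. We write $H_n^x$ for the Hamiltonian \eqref{eq.ham} with couplings $x$, and $\langle\cdot\rangle$ for Gibbs averages. Splitting $\sigma$ according to species gives
\begin{equation}\label{eq.lip}
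|H_n^x(\sigma)|\leq C\sqrt n\,\|x\|_{(b)}\qquad\text{whenever }\sigma/\sqrt n\in\mathcal V_b .
\end{equation}

\subsection{Bounded spins}

\begin{proof}[Proof of Proposition \ref{prop.bounded}]
For $0<\beta\leq\infty$,
\[
|F_{n,\beta}(x)-F_{n,\beta}(x')|\leq\max_{\operatorname{supp}\nu}|H_n^{x-x'}|.
\]
By \eqref{eq.lip}, the function $F_{n,\beta}/(C\sqrt n)$ is $1$-Lipschitz for $\|\cdot\|_{(1)}$. The change of variables $\sigma_i\mapsto\varepsilon_i\sigma_i$ shows that it is gauge-invariant. Apply Theorem \ref{thm.main}.
\end{proof}

The exponential tail bound \eqref{eq.tail} holds for $F_{n,\beta}/(C\sqrt n)$ as well. The same argument covers two further families.

\begin{prop}
The bound $\Var(F_{n,\beta})\leq Cn^{2/3}\log n$ holds for all $0<\beta\leq\infty$ in the following models.
\begin{enumerate}
\item Vector spins $\sigma_i$ in the unit ball of $\R^D$, with a product of symmetric probability measures as reference measure and $H_n(\sigma)=n^{-1/2}\sum_{i,j}g_{ij}\,\sigma_i\cdot\sigma_j$. Here $C$ depends only on $D$.
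\item The model \eqref{eq.ham} in arbitrary deterministic transverse fields $h_i$, for which
\[
F_{n,\beta}=\frac1\beta\log\Tr\exp\Big(\beta H_n(\mathsf Z_1,\ldots,\mathsf Z_n)+\beta\sum_ih_i\mathsf X_i\Big).
\]
Here $\mathsf X_i,\mathsf Z_i$ are the Pauli matrices at site $i$, and $C$ depends only on $\bar p$ and $S$.
\end{enumerate}
\end{prop}

\begin{proof}
In the first case, apply \eqref{eq.lip} to each of the $D$ components. Gauge invariance follows from the symmetry of the reference measure. In the second case, $F_{n,\beta}$ is $1$-Lipschitz for the operator norm of the Hamiltonian, and $\|H_n^x(\mathsf Z)\|_\infty$ is the maximum of $|H_n^x|$ over $\{-1,1\}^n$. Conjugation by $\mathsf X_i$ changes the sign of $\mathsf Z_i$ and preserves the transverse term, which gives gauge invariance. Theorem \ref{thm.main} applies in both cases.
\end{proof}

\subsection{Spherical models}

\begin{proof}[Proof of Proposition \ref{prop.spherical}]
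Let $b^2=8\log n$ and $A_b=\{\max_i|\sigma_i|<b\}$. Each coordinate satisfies $\nu(|\sigma_i|\geq b)\leq2e^{-b^2/2}$, so $\nu(A_b^c)\leq2n^{-3}$. Let $F^b_{n,\beta}$ be the free energy for the conditioned measure $\nu(\,\cdot\mid A_b)$. It is gauge-invariant. By \eqref{eq.lip}, Theorem \ref{thm.main} applies to $F^b_{n,\beta}/(C\sqrt n)$ with this value of $b$.

Suppose that $\beta<\infty$. The gradients of $F_{n,\beta}$ and $F^b_{n,\beta}$ are averages of $\nabla_xH_n^x(\sigma)$, a vector of length at most $C\sqrt n$. The first average is taken under the Gibbs measure, and the second under its conditioning on $A_b$. So they differ by at most $C\sqrt n\,\langle\mathbf 1_{A_b^c}\rangle$. The law of $H_n$ is invariant under the rotations of each species, which act transitively on the product of spheres. Hence $\E\langle\mathbf 1_{A_b^c}\rangle=\nu(A_b^c)$, and
\[
\E\,\Gamma(F_{n,\beta}-F^b_{n,\beta})\leq Cn^{-2}.
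\]
Together with Poincar\'e's inequality, \eqref{eq.var} and \eqref{eq.decay}, this gives
\begin{equation}\label{eq.sph}
\Var(F_{n,\beta})\leq Cn^{2/3}\log^{4/3}n,\qquad\E\,\Gamma(P_tF_{n,\beta})\leq\frac{C\log^4n}{t^3}\quad(0<t\leq1).
\end{equation}
As $\beta\to\infty$, $F_{n,\beta}$ converges to $F_{n,\infty}$ in $L^2(\gamma)$. By \eqref{eq.spectral}, both bounds pass to the limit.
\end{proof}

\subsection{Disorder chaos}

Take one species, and two disorders with correlation $e^{-t}$. Sample $\sigma$ and $\tilde\sigma$ independently from the two Gibbs measures, or take them to be ground states if $\beta=\infty$. Write $\langle\cdot\rangle_t$ for this average, and $R=\sigma\cdot\tilde\sigma/n$ for the overlap.

\begin{prop}
Let $p$ be even with $c_p\neq0$. For $0<t\leq1$ and $0<\beta\leq\infty$,
\[
\E\langle R^p\rangle_t\leq\frac{C\log^\alpha n}{c_p^2\,n\,t^3},
\]
where $\alpha=3$ in the setting of Proposition \ref{prop.bounded} and $\alpha=4$ in that of Proposition \ref{prop.spherical}.
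\end{prop}

\begin{proof}
The gradient of $F_{n,\beta}$ in the couplings of order $p$ is $c_pn^{-(p-1)/2}\langle\sigma^{\otimes p}\rangle$. For $\beta=\infty$ this holds almost everywhere, with any ground state $\sigma$. By \eqref{eq.spectral}, \eqref{eq.pair} and the observation that follows it,
\[
c_p^2\,n\,\E\langle R^p\rangle_t\leq e^t\,\E\,\Gamma(P_{t/2}F_{n,\beta}).
\]
Conclude with \eqref{eq.decay} or \eqref{eq.sph}.
\end{proof}

In these models the overlap therefore vanishes as soon as $t\gg n^{-1/3}\log^{\alpha/3}n$. The power $n^{-1/3}$ matches the threshold found by Bordenave, Lugosi and Zhivotovskiy \cite{BLZ} for the top eigenvector of a Wigner matrix, which decorrelates when about $n^{5/3}$ entries are resampled.

\subsection{Optimality of the exponent}

\begin{prop}\label{prop.sharp}
Let $H_n(\sigma)=n^{-1/2}\sum_{i,j}g_{ij}\sigma_i\sigma_j$ and let $n$ be large. For the spherical model, $\Var(F_{n,\infty})\geq cn^{2/3}$. There is also a measure $\nu$ as in Proposition \ref{prop.bounded} for which $\Var(F_{n,\infty})\geq cn^{2/3}/\log^2n$.
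\end{prop}

\begin{proof}
On the sphere, $F_{n,\infty}=\sqrt n\,\lambda_{\max}\big((g+g^T)/2\big)$. By the theorem of Tracy and Widom \cite{TW}, after centering and division by $n^{1/3}$ this variable converges in law to a nondegenerate limit. Applying Fatou's lemma to the difference of two independent copies gives the first claim.

The top eigenvector is uniformly distributed on the sphere. So, with $b^2=8\log n$ as above, $F^b_{n,\infty}=F_{n,\infty}$ with probability tending to one. Thus $F^b_{n,\infty}$ has the same limit law, and its variance is also at least $cn^{2/3}$. Take for $\nu$ the image of the conditioned spherical measure under $\sigma\mapsto\sigma/b$. Its ground state energy is $F^b_{n,\infty}/b^2$.
\end{proof}

\begin{rem}
\begin{enumerate}
\item It follows that $n^{-1/3}$ cannot be replaced by a smaller power in \eqref{eq.var}, even for $b=1$. Nor can $t^{-3}$ be replaced in \eqref{eq.decay} by $t^{-a}$ with $a<3$, since this would improve \eqref{eq.var}.
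\item We do not know whether the logarithms can be removed. Our constants depend on $\bar p$, and we do not treat infinite mixtures or non-Gaussian couplings.
\item A remark in \cite{Tan} derives a polylogarithmic variance bound for the SK ground state from a high temperature estimate. It uses an approximation error of $(\log n)/\beta$, whereas the error for $2^n$ configurations is $(n\log2)/\beta$, and the lower bound of \cite{AL} rules out its conclusion. Our estimates reach the ground state because their constants do not depend on $\beta$.
\end{enumerate}
\end{rem}

\end{document}
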